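# WHICH CARDINALITY RESTRICTIONS MAKE MAXIMUM AVERAGE WEIGHT IDEAL PROBLEMS HARD?

Claude

*Autonomous unpublished manuscript*

Faigle and Kern showed that finding an ideal of maximum average weight in an ordered set is NP-hard if its size is prescribed, and polynomial if its size is free. We study the general restriction $|I|-k\in S$, where $S$ is a fixed set of integers for which "$x\in S$" can be decided in time polynomial in $|x|$. Let $\lambda_S(n)$ be the largest number of consecutive terms outside $S$ that follow a term in $S$ in an arithmetic progression within $[-n,n]$. If $\lambda_S(n)\ge n^\varepsilon$ for some $\varepsilon>0$ and all large $n$, the problem is NP-hard. Conversely, for every order on $n$ elements and arbitrary weights, it can be solved in time $2^{O((\lambda_S(2n)+1)\log^8 n)}$ times a polynomial in the input length. The algorithm also minimizes submodular functions given by an oracle. For these, every deterministic algorithm needs a number of evaluations exponential in $\lambda_S(\lfloor n/4\rfloor)$.

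---

Suppose that projects are to be selected from a finite ordered set $P$, where $x<y$ means that $y$ requires $x$. The possible selections are the *ideals* of $P$, that is, its downward closed subsets. Given gains and costs $r,s:P\to\mathbb Z_+$, the *average weight problem* asks for an ideal $I$ maximizing $r(I)/s(I)$. We read $0/0$ as $1$, and a positive number divided by $0$ as $\infty$. The *weight problem* asks for an ideal maximizing $w(I)$, where $w:P\to\mathbb Z$.

Faigle and Kern (1994) found that the complexity of these problems depends on what is demanded of $|I|$. With no demand, both reduce to minimum cut computations by a construction of Picard (1976). With the demand $|I|=k$, the weight problem is NP-complete even for orders of height 1, that is, orders with no chain of three elements. Later work has treated special orders (Kolliopoulos and Steiner 2007) and approximation (see Manurangsi 2017 for the related densest subgraph problem). We keep general orders and exact optima, and ask which demands on $|I|$ cause the hardness.

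Fix a nonempty set $S\subseteq\mathbb Z$ of tolerated deviations. Unless stated otherwise, we assume that "$x\in S$" can be decided in time polynomial in $|x|$. An instance now includes an integer $k$ with $0\le k\le |P|$, and we optimize over the *admissible* ideals, those with

$$|I|-k\in S.$$

The two cases of Faigle and Kern are $S=\{0\}$ and $S=\mathbb Z$.

Other tractable cases come from submodular minimization. Grötschel, Lovász and Schrijver (1981) treated parity. Goemans and Ramakrishnan (1995) treated parity families, which cover the complement of one residue class, and Mizutani (2026) treated certain hierarchical families. The closest work to ours is that of Nägele, Sudakov and Zenklusen (2019), who solve the case $S=m\mathbb Z$ in time $n^{2m+O(1)}$ for prime powers $m$. Brakensiek, Gopi and Guruswami (2019) showed that the set system argument behind this result fails for other moduli.

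Our bounds require no algebraic structure of $S$. Define $\lambda_S(n)$ as the largest $\lambda$ for which there are integers $a$ and $b\ne0$ with

$$a\in S,\qquad a+b,\ a+2b,\ \dots,\ a+\lambda b\notin S,\tag{1}$$

and with $a$ and $a+\lambda b$ in $[-n,n]$. Put $\lambda_S(n)=0$ if $S$ misses $[-n,n]$.

A long progression (1) lets us simulate an exact cardinality constraint. Section 1 uses this to extend the NP-completeness theorem of Faigle and Kern to every $S$ with $\lambda_S(n)\ge n^\varepsilon$ for all large $n$. Our main result, proved in Sections 2–4, is that such progressions are the only source of hardness, up to a polylogarithmic factor in the exponent: both problems can be solved in time $2^{O((\lambda_S(2n)+1)\log^8n)}$ times a polynomial.

For example, tolerating $0$ and all odd deviations gives an NP-hard problem. Tolerating a random half of the integers, supplied as a table, almost surely gives a problem solvable in quasi-polynomial time.

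## 1. AN NP-COMPLETENESS CRITERION

All our lower bounds come from one construction.

**Lemma 1.** *Let $a,b,\lambda$ satisfy (1). Let $Q$ be an order of height at most 1 on $N$ elements, and let $0\le\kappa\le N$. Assume that $\kappa\le\lambda$ if $b<0$, and that $N-\kappa\le\lambda$ if $b>0$. Let $\Phi$ be a positive integer.*

*In time polynomial in $N,|a|,|b|,\log\Phi$ one can construct an order $P\supseteq Q$ of height at most 1 on $|b|N+2|a|$ elements, a target $k$, weights $u:P\to\mathbb Z$ and an integer $c$ with the following property. Let $\varphi$ be any function on the ideals of $Q$ with $|\varphi|\le\Phi$. If $I$ maximizes $\varphi(I\cap Q)+u(I)$ over the admissible ideals of $P$, then $u(I)=c$, and $I\cap Q$ maximizes $\varphi$ over the ideals of $Q$ of size $\kappa$.*

**Proof.** Let $\sigma$ be the sign of $b$, and put $\Lambda=2\Phi+1$ and $\Gamma=\Lambda(N+1)$. Initially give each $x\in Q$ the weight $\sigma\Lambda$.

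Attach to each $x\in Q$ a set of $|b|-1$ *satellites* of initial weight 0, each comparable only with $x$. They lie above $x$ if $x$ is minimal in $Q$, and below $x$ otherwise. For every pair consisting of $x$ and one of its satellites, add $-\Gamma$ to the weight of the lower element and $\Gamma$ to that of the upper one. Finally, add $|a|$ isolated elements of weight $\Gamma$ and $|a|$ isolated elements of weight $-\Gamma$. Set

$$k=|b|\kappa+|a|-a,\qquad c=\sigma\Lambda\kappa+\Gamma|a|.$$

Then $0\le k\le|P|$.

Call an ideal *regular* if it separates no satellite from its element of $Q$, and contains the added isolated elements of positive weight but none of negative weight. Each ideal $J$ of $Q$ extends to exactly one regular ideal $I$, and

$$|I|-k=a+|b|(|J|-\kappa),\qquad u(I)=c+\sigma\Lambda(|J|-\kappa).$$

If $|J|=\kappa$, then $I$ is admissible and $u(I)=c$. If $\sigma(|J|-\kappa)>0$, then $I$ is inadmissible by (1). All other regular ideals have $u(I)\le c-\Lambda$. An irregular ideal has $u(I)\le c+\Lambda N-\Gamma=c-\Lambda$. Since $\Lambda>2\Phi$, the assertion follows. ∎

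**Theorem 1.** *Suppose that $\lambda_S(n)\ge n^\varepsilon$ for some $\varepsilon>0$ and all large $n$. Then the following problem is NP-complete.*

**Instance:** *An order $P$ of height at most 1, weights $w:P\to\mathbb Z$, a target $k$ and an integer $R$.*

**Question:** *Is there an ideal $I$ with $|I|-k\in S$ and $w(I)\ge R$?*

*The decision version of the average weight problem is also NP-complete, even for $s\equiv1$ and height at most 2.*

**Proof.** Both problems are in NP. Faigle and Kern (1994, Theorem 1 and its proof) show that it is NP-complete to decide whether an order $Q$ of height 1 with weights $\rho:Q\to\{0,1\}$ has an ideal of size $\kappa$ and weight at least $R_0$.

Let $N=|Q|$. Choose $n$, polynomially bounded in $N$, with $\lambda_S(n)\ge N$, and find a progression (1) with $\lambda=N$ by enumeration. Apply Lemma 1 with $\varphi=\rho$ and $\Phi=N$. Extend $\rho$ by zero, and take $w=\rho+u$ and $R=R_0+c$. This proves the first assertion.

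For the second, adjoin a least element of weight $-R$ and increase $k$ by one. The question is now whether some nonempty admissible ideal has nonnegative weight. Choose an integer $M\ge2$ such that $r=w+M$ is nonnegative. The answer is yes exactly when some admissible ideal has $r(I)/|I|\ge M$. ∎

Arbitrarily slow growth of $\lambda_S$ already obstructs polynomial algorithms.

**Proposition 1.** *If $\lambda_S$ is unbounded, the weight problem has no polynomial algorithm unless $\mathrm{FPT}=\mathrm W[1]$.*

**Proof.** Deciding whether a graph has a clique of size $q$ is W[1]-hard (Downey and Fellows 1995). The reduction of Faigle and Kern turns this question into an instance $(Q,\rho,\kappa)$ with $\kappa=q+\binom q2$. We may assume $\kappa\le|Q|$.

Find a progression (1) with $\lambda=\kappa$, in time depending only on $q$. If $b<0$, apply Lemma 1 directly. If $b>0$, pass to complements of ideals: apply it to the dual order, with weights $-\rho$ and size $|Q|-\kappa$. The resulting order has $|b||Q|+2|a|$ elements, where $a$ and $b$ depend only on $q$. A polynomial algorithm would therefore make the clique problem fixed-parameter tractable. ∎

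A *ring family* is a family of sets closed under union and intersection. A function $f$ on it is *submodular* if $f(A\cup B)+f(A\cap B)\le f(A)+f(B)$ for all members $A,B$. For such objectives we obtain an unconditional bound. Oracle bounds for ordinary cardinality constraints are due to Svitkina and Fleischer (2011).

**Proposition 2.** *Let $\lambda=\lambda_S(n)\ge1$. A deterministic algorithm that minimizes integer-valued submodular functions over the admissible ideals needs at least $\binom{\lambda}{\lfloor\lambda/2\rfloor}-1$ evaluations on some instance with at most $4n$ elements.*

**Proof.** Apply Lemma 1 to an antichain $Q$ of size $\lambda$, with $\kappa=\lfloor\lambda/2\rfloor$ and $\Phi=\lambda^2+1$. Since $|b|\lambda\le2n$ and $|a|\le n$, we have $|P|\le4n$.

For a hidden set $J^*\subseteq Q$ of size $\kappa$, put $\varphi(J^*)=\kappa^2+1$ and $\varphi(J)=|J|^2$ otherwise. Incomparable sets $A,B$ satisfy

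$$|A\cup B|^2+|A\cap B|^2-|A|^2-|B|^2=2|A\setminus B||B\setminus A|\ge2,$$

so $f(I)=-\varphi(I\cap Q)-u(I)$ is submodular. Its admissible minimizers have $I\cap Q=J^*$. Answer all queries as though $\varphi(J)=|J|^2$. Each answer excludes at most one candidate for $J^*$, and the algorithm cannot stop while two remain. ∎

## 2. SUBSET SUMS

We now draw two consequences from the absence of long progressions (1). Let $\ell\ge2$ and $n$ be integers. Call $T\subseteq\mathbb Z$ *$(\ell,n)$-recurrent* if $0\in T$ and the following holds: whenever $x\in T$, $b\ne0$, and both $x$ and $x+\ell b$ lie in $[-n,n]$, at least one of $x+b,\dots,x+\ell b$ belongs to $T$.

In this section and the next, $T$ is $(\ell,n)$-recurrent and $\nu$ is the least nonnegative integer with $n<2^\nu$. Every integer in $[1,n]$ thus has at most $\nu-1$ prime divisors. We put

$$d=2\ell\nu^2,$$

and write $a(J)=\sum_{i\in J}a_i$. The first lemma uses the sunflower argument of Erdős and Sárközy (1992).

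**Lemma 2.** *Let $x\in T$ be nonnegative, and let $a_1,\dots,a_d$ be positive integers with $x+\sum_i a_i\le n$. Then $x+a(J)\in T$ for some nonempty $J$.*

**Proof.** The number of index sets of size $\nu$ is

$$\binom d\nu\ge(2\ell\nu)^\nu>n\cdot\nu!\,(\ell-1)^\nu.$$

So more than $\nu!(\ell-1)^\nu$ of them have the same sum. By the sunflower lemma (Erdős and Rado 1960), that many sets of size $\nu$ include $\ell$ sets whose pairwise intersections all coincide. Deleting the common intersection leaves $\ell$ disjoint nonempty sets with the same sum $b>0$. Hence each of $x+b,\dots,x+\ell b$ has the required form, and one of them is in $T$. ∎

The second lemma allows the starting point to lie outside $T$. It uses the standard spanning property of maximal dissociated sets (see Tao and Vu 2006).

**Lemma 3.** *Let $x\ge0$, and let positive integers $a_i$ satisfy $x+\sum_i a_i\le n$. Suppose that the indices form $\ell\nu^2+1$ disjoint groups, each consisting of at most $\nu$ numbers with greatest common divisor 1. Then $x+a(J)\in T$ for some $J$.*

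**Proof.** Call an index set *dissociated* if its subsets have distinct sums. Such a set has at most $\nu$ elements. Choose $H_1,\dots,H_{\ell\nu}$ in turn, each a maximal dissociated set among the indices not yet used. Some group remains untouched. Let its numbers be $c_1,\dots,c_e$, where $e\le\nu$.

By maximality, every $c_i$ is a difference of two subset sums of every $H_j$. Reserve $\ell$ of the sets $H_j$ for each $c_i$. It follows that, for some $x_0$, all the numbers

$$x_0+j_1c_1+\dots+j_ec_e\qquad(0\le j_1,\dots,j_e\le\ell)\tag{2}$$

have the form $x+a(J)$. In particular they lie in $[0,n]$, and $\ell c_1\le n$.

Suppose that none of them is in $T$. Call a residue class *void* if it misses $T\cap[-n,n]$, and put $q_i=\gcd(c_1,\dots,c_i)$.

**Claim.** For $i=1,\dots,e$, the class modulo $q_i$ of each number (2) is void.

For $i=1$, varying $j_1$ gives a block of $\ell+1$ consecutive members of the class, all in $[0,n]\setminus T$. If the class met $T\cap[-n,n]$, we could start at such a point nearest to the block and take $\ell$ steps of length $c_1$ in its direction. This would contradict recurrence.

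Assume the claim for some $i<e$. Write $q=q_i$ and $c=c_{i+1}$, and let $y$ be a number (2) with $j_{i+1}=0$. The classes of $y+jc$ modulo $q$ are void for $0\le j\le\ell$. Suppose that $j>\ell$ is least such that the class of $y+jc$ contains some $z\in T\cap[-n,n]$. Choose $b$ with

$$b\equiv-c\pmod q,\qquad 0<|b|\le q,\qquad bz\le0.$$

Since $\ell q\le n$, the points $z+b,\dots,z+\ell b$ lie in $[-n,n]$. They belong to void classes, which contradicts recurrence. Thus the classes of $y+jc$ are void for all $j\ge0$. Their union is the class of $y$ modulo $q_{i+1}$, and the claim follows.

As $q_e=1$, the claim contradicts $0\in T$. ∎

## 3. BLOCKING ALL IMPROVEMENTS

Let $\mathcal L$ be a ring family containing $\emptyset$ on a set $V$ with $|V|\le n$. Let $g:\mathcal L\to\mathbb R$ be submodular, with

$$g(\emptyset)=0,\qquad g(B)\ge0\ \text{ whenever }|B|\in T.\tag{3}$$

In the application, $B$ is a set removed from or added to an optimal ideal, and $g(B)$ is the change in cost. Condition (3) then says that every improving change destroys admissibility. Call $B$ *negative* if $g(B)<0$. We will show that few elements suffice to meet all negative sets.

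For $Y\subseteq V$, put

$$\mu(Y)=-\min\{g(B):B\in\mathcal L,\ B\cap Y=\emptyset\}\ \ge0.$$

Thus $Y$ meets all negative sets exactly when $\mu(Y)=0$. We will repeatedly use that a nonnegative submodular function $h$ satisfies

$$h(A\cap B)\le h(A)+h(B),\qquad h(A\cup B)\le h(A)+h(B).\tag{4}$$

The next proof trims a down-set in the manner of Nägele, Nöbel, Santiago and Zenklusen (2023, Theorem 10).

**Lemma 4.** *If $\mu(Y)>0$, then $\mu(Y\cup\{v\})\le(1-1/d)\,\mu(Y)$ for some $v\in V$.*

**Proof.** Restrict $\mathcal L$ to the sets avoiding $Y$, and write $\mu=\mu(Y)$. The minimizers of $g$ on any ring family are closed under union. Let $M$ be the largest minimizer of $g$. For $v\in M$, let $M_v$ be the largest minimizer among the sets avoiding $v$.

For every $Z\in\mathcal L$ we have $g(Z\cap M_v)\ge g(M_v)$, and hence $g(Z\cup M_v)\le g(Z)$. Taking $Z=M$ gives $M_v\subseteq M$. If $u\in M\setminus M_v$, taking $Z=M_u$ gives $M_v\subseteq M_u$. Therefore

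$$u\preceq v\iff u\notin M_v$$

defines a preorder on $M$, in which the down-set generated by $v$ is $M\setminus M_v$.

Choose an inclusionwise minimal down-set $K$ with $|M\setminus K|\in T$. One exists because $0\in T$. Deleting any collection of maximal equivalence classes from $K$ leaves a down-set. By Lemma 2 and minimality, $K$ has fewer than $d$ maximal classes. Let $v_1,\dots,v_j$ represent them. Since $g(M)<0$, condition (3) gives $K\ne\emptyset$, and so

$$M\setminus K=M_{v_1}\cap\dots\cap M_{v_j}.$$

Applying (3), and (4) to $g+\mu$, we obtain

$$\mu\le g(M\setminus K)+\mu\le\sum_{i=1}^j\bigl(g(M_{v_i})+\mu\bigr).$$

Some summand is at least $\mu/d$, as required. ∎

Iterating Lemma 4 gives a bound that grows with the number of digits of $g$. The next theorem removes this dependence.

**Theorem 2.** *There is an absolute constant $c_0$ such that, if $T$ is $(\ell,n)$-recurrent and $g$ satisfies (3), then some set of at most $c_0\ell\nu^7$ elements meets every negative set.*

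The idea is to take a very negative set and adjust its size until it lies in $T$. The adjustments are made in many disjoint regions. Adding the most expensive regions completely gains enough to pay for adjustments in the others.

**Proof.** We use induction on $\nu$. If $n\le\ell$, take all of $V$. So assume $\ell<n$, and put

$$t=(\ell\nu^2+1)\nu,\qquad \bar m=8t\nu,\qquad \mu^*=\min\{\mu(Y):|Y|\le\bar m\nu^2\}.$$

Since $\bar m\nu^2=O(\ell\nu^6)$, we may assume $\mu^*>0$. Start with a set attaining $\mu^*$ and apply Lemma 4 at most $d\ln(2\bar m^3)+1=O(\ell\nu^3)$ times. This gives a set $Y_0$ of size $O(\ell\nu^6)$ for which $\mu_0=\mu(Y_0)$ satisfies

$$2\bar m^3\mu_0<\mu^*.\tag{5}$$

Again we may assume $\mu_0>0$.

Let $\mathcal L_0$ consist of the members of $\mathcal L$ avoiding $Y_0$, and let $\mathcal N$ be the family of negative sets in $\mathcal L_0$. The function $h=g+\mu_0$ is nonnegative on $\mathcal L_0$ and smaller than $\mu_0$ on $\mathcal N$. For $B\in\mathcal L$ and $Z\in\mathcal L_0$ we have $B\cap Z\in\mathcal L_0$, so

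$$g(B\cup Z)\le g(B)+h(Z)-h(B\cap Z)\le g(B)+h(Z).\tag{6}$$

Partition $V$ into *atoms*, putting two elements in the same atom if no member of $\mathcal N$ separates them. Order the atoms by declaring $A\le A'$ if every member of $\mathcal N$ containing $A$ also contains $A'$.

We select atoms one at a time. A prime $p$ is *open* as long as fewer than $4t$ selected atoms have size not divisible by $p$. An atom $A$ is *eligible* if some open prime does not divide $|A|$, and $A\le A'$ holds for no selected atom $A'$. While eligible atoms exist, select one that is maximal among them. Let $A_1,\dots,A_m$ be the selected atoms.

**Claim 1.** The selected atoms form an antichain, and $m\le\bar m$.

A later atom is not below an earlier one, by eligibility. Nor is it above an earlier one, since it was already eligible when that one was selected.

A prime that is open after $2\cdot4t$ selections divides more than half of the sizes selected so far. There are at most $2(\nu-1)$ such primes. Each further selection raises the count of an open prime. Hence $m\le8t+2(\nu-1)\cdot4t=\bar m$. This proves Claim 1.

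*Case 1: some prime $p$ is open at the end.*

Form $Y_1$ by adding to $Y_0$ one element of each selected atom. Then $|Y_1|\le c_0\ell\nu^6$ for a suitable absolute constant $c_0$. Every atom of size not divisible by $p$ lies below or equals a selected atom. So every negative set avoiding $Y_1$ is a union of atoms whose sizes are divisible by $p$.

Restrict $\mathcal L$ to the members that are unions of such atoms, and replace each such atom $A$ by a subset of size $|A|/p$. This gives an isomorphic ring family on at most $\lfloor n/p\rfloor$ elements. On it, $g$ satisfies (3) for the set $\{x:px\in T\}$, which is $(\ell,\lfloor n/p\rfloor)$-recurrent. By induction, at most $c_0\ell(\nu-1)^7$ further elements meet all remaining negative sets. The total is at most $c_0\ell\nu^7$.

*Case 2: no prime is open at the end.*

We derive a contradiction. Note that $m\ge4t$. For $i\ne j$, Claim 1 gives a set $N_{ij}\in\mathcal N$ containing $A_i$ and avoiding $A_j$. Put

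$$R_i=\bigcap_{j\ne i}N_{ij},\qquad D=\bigcup_{i<j}(R_i\cap R_j).$$

Then $A_i\subseteq R_i\setminus D$, and (4) gives

$$h(R_i)\le m\mu_0,\qquad h(D)\le m^3\mu_0.\tag{7}$$

For $\theta\ge\mu_0$, let $\mathcal G_\theta=\{Z\in\mathcal L_0:h(Z)\le\theta\}$. Partition $V$ into *$\theta$-cells*, putting two elements in the same cell if no member of $\mathcal G_\theta$ separates them. Each atom is a union of $\theta$-cells, and the partition is refined as $\theta$ grows.

**Claim 2.** For each $i$ there is a set $F_i\subseteq A_i$ with $|F_i|\le\nu^2$ and the following property. For every $\theta\ge\mu_0$ and every prime $p$ not dividing $|A_i|$, some $\theta$-cell meeting $F_i$ has size not divisible by $p$.

Start from $A_i$ and follow the successive refinements, passing to a smallest part whenever the current set splits. Each split at least halves the size, so at most $\nu$ different sizes occur. At most $\nu(\nu-1)$ primes divide one of these sizes. One element of the final cell serves all other primes.

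For each exceptional prime $p$ not dividing $|A_i|$, follow the refinements again, always passing to a part whose size is not divisible by $p$. Add an element of the final cell. Altogether we use at most $1+\nu(\nu-1)\le\nu^2$ elements, which proves Claim 2.

The union $F$ of the sets $F_i$ has at most $\bar m\nu^2$ elements. By the definition of $\mu^*$, some $B_0\in\mathcal L$ avoids $F$ and has $g(B_0)\le-\mu^*$. The set $B=B_0\cup D$ also avoids $F$, and by (6) and (7),

$$g(B)\le-\mu^*+m^3\mu_0.$$

Put $\theta_i=h(B\cap R_i)$, renumber so that $\theta_1\ge\dots\ge\theta_m$, and define

$$\theta=\theta_{3t}+m\mu_0,\qquad B'=B\cup R_1\cup\dots\cup R_{3t}.$$

Add $R_1,\dots,R_{3t}$ to $B$ in turn. Since $D\subseteq B$, the current set meets the next $R_i$ exactly in $B\cap R_i$. By (6), each addition changes $g$ by at most $m\mu_0-\theta_i\le2m\mu_0-\theta$. Therefore

$$g(B')\le-\mu^*+(m^3+6tm)\mu_0-3t\theta.\tag{8}$$

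**Claim 3.** Let $i>3t$, and let $p$ be a prime not dividing $|A_i|$. Then there are $C_i\subseteq C_i'\subseteq R_i$ in $\mathcal L_0$ with $h(C_i),h(C_i')\le3\theta$ such that $C_i'\setminus C_i$ avoids $B$ and has size not divisible by $p$.

Call a $\theta$-cell *marked* if its size is not divisible by $p$. Consider the pairs $C\subseteq C'$ in $\mathcal L_0$ such that $h(C)+h(C')\le2\theta$ and $C'\setminus C$ is a union of $\theta$-cells within $R_i\setminus B$, at least one of them marked. The pair $(B\cap R_i,R_i)$ qualifies: both sets belong to $\mathcal G_\theta$, and their difference contains $F_i$, so Claim 2 supplies a marked cell.

Choose a pair whose difference has the fewest marked cells. Suppose that it has at least two, and let $Z\in\mathcal G_\theta$ separate two of them. The pairs

$$(C\cap Z,\ C'\cap Z)\qquad\text{and}\qquad(C\cup Z,\ C'\cup Z)$$

have differences $(C'\setminus C)\cap Z$ and $(C'\setminus C)\setminus Z$. Each difference contains a marked cell, and fewer of them than before. By submodularity, the four values of $h$ sum to at most

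$$h(C)+h(C')+2h(Z)\le4\theta.$$

So one of the two pairs qualifies, contrary to our choice.

Hence $C'\setminus C$ contains exactly one marked cell, and its size is not divisible by $p$. Take $C_i=C\cap R_i$ and $C_i'=C'\cap R_i$. The difference is unchanged, and (4) gives the bound $3\theta$. This proves Claim 3.

Call $|C_i'\setminus C_i|$ the *step* of such a pair. We now form $\ell\nu^2+1$ groups of pairs, using each index $i>3t$ at most once. Start a group by applying Claim 3 with $p=2$. Then, for every prime dividing the resulting step, add a pair whose step is not divisible by that prime. Each group has at most $\nu$ pairs, and its steps have greatest common divisor 1.

At most $t$ pairs are needed in total. As no prime is open, every prime $p$ has at least $t$ indices $i>3t$ with $p\nmid|A_i|$. So an unused index is always available.

For $j\ne i$ we have $R_i\cap R_j\subseteq B$, so $C_i'\setminus C_i$ avoids $R_j$. The chosen differences are therefore disjoint from one another and from $B'\cup\bigcup_iC_i$. By Lemma 3, we can pick one set from each pair so that the union $B''$ of $B'$ and the picked sets has $|B''|\in T$. But (6), (8) and (5) give

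$$g(B'')\le g(B')+3t\theta\le-\mu^*+(m^3+6tm)\mu_0\le-\mu^*+2\bar m^3\mu_0<0.$$

This contradicts (3), so Case 2 cannot occur. ∎

## 4. AN ALGORITHM FOR EVERY CARDINALITY RESTRICTION

Let $f$ be an integer-valued submodular function on the ideals of $P$, where $n=|P|\ge2$. The weight problem is the case $f=-w$. Put

$$f'(I)=(n+1)f(I)+|I|,\qquad \ell=\lambda_S(2n)+2,$$

and let $\nu$ be as in Section 2. An admissible minimizer of $f'$ also minimizes $f$ over the admissible ideals.

On any nonempty ring family of ideals, $f'$ has a unique minimizer. Indeed, the union and the intersection of two minimizers are minimizers, so their sizes agree modulo $n+1$ and hence are equal.

We use the enumeration scheme of Goemans and Ramakrishnan (1995) and Nägele, Sudakov and Zenklusen (2019). The passage from blocking sets to correctness is also theirs. The bound on the size of the blocking sets comes from Theorem 2.

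**Algorithm A**

1. Enumerate all disjoint $U,W\subseteq P$ with $|U|,|W|\le c_0\ell\nu^7$.
2. For each pair, minimize $f'$ over all ideals containing $U$ and avoiding $W$, if there are any. The cardinality restriction is ignored in this step.
3. Return the best admissible ideal found, or report that none exists.

**Theorem 3.** *Let $S\subseteq\mathbb Z$ be arbitrary, with $S\cap[-2n,2n]$ available as a table. On any order with $n\ge2$ elements, the weight problem and the average weight problem over the admissible ideals can be solved in time*

$$2^{O((\lambda_S(2n)+1)\log^8n)}$$

*times a polynomial in the input length. The same holds for minimizing an integer-valued submodular function given by an oracle, with the length of its values counted in the input. The implied constant does not depend on $S$.*

**Proof.** Suppose that an admissible ideal exists. Let $X$ be one that minimizes $f'$, and put $\delta=|X|-k$. Then $\delta\in S$ and $|\delta|\le n$. By the choice of $\ell$, both

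$$T^-=\{x:\delta-x\in S\}\qquad\text{and}\qquad T^+=\{x:\delta+x\in S\}$$

are $(\ell,n)$-recurrent.

The sets $B\subseteq X$ for which $X\setminus B$ is an ideal form a ring family. On it, $g(B)=f'(X\setminus B)-f'(X)$ is submodular and satisfies (3) for $T^-$. Theorem 2 gives $U\subseteq X$ with $|U|\le c_0\ell\nu^7$ such that

$$f'(I)\ge f'(X)\quad\text{for all ideals } I \text{ with } U\subseteq I\subseteq X.$$

Apply the same argument to $g(B)=f'(X\cup B)-f'(X)$ and $T^+$. It gives $W\subseteq P\setminus X$, with the same size bound, such that

$$f'(I)\ge f'(X)\quad\text{for all ideals } I \text{ with } X\subseteq I\subseteq P\setminus W.$$

Every ideal $I$ containing $U$ and avoiding $W$ now satisfies

$$f'(I)\ge f'(I\cap X)+f'(I\cup X)-f'(X)\ge f'(X).$$

So $X$ is the unique minimizer for this pair, and Algorithm A finds it.

There are $2^{O(\ell\log^8n)}$ pairs. For linear weights, each requires one minimum cut computation (Picard 1976). In general, each requires one submodular minimization over a ring family, which takes polynomial time (Grötschel, Lovász and Schrijver 1981).

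It remains to treat averages. Large positive or negative weights allow us to force elements into or out of the ideal. Maximizing $r$ over the admissible ideals that avoid all elements of positive cost settles the ideals with $s(I)=0$. For the others, force each element of positive cost in turn and use the binary search of Faigle and Kern. Maximizing $r(I)-q\,s(I)$ decides whether a ratio of at least $q$ is attainable. The ratios lie in $[0,r(P)]$, and distinct ones differ by at least $s(P)^{-2}$. So polynomially many calls suffice. ∎

Theorems 1 and 3 combine into a classification. Recall that the exponential time hypothesis (Impagliazzo and Paturi 2001) excludes algorithms for 3-SAT that run in time $2^{o(N)}$ on $N$ variables.

**Corollary 1.** *Suppose that $\log(\lambda_S(n)+1)/\log n$ tends to a limit $\alpha$. Under the exponential time hypothesis, the weight problem and the average weight problem for $S$ are NP-hard if and only if $\alpha>0$.*

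**Proof.** If $\alpha>0$, apply Theorem 1. If $\alpha=0$, Theorem 3 gives running time $2^{n^{o(1)}}$ times a polynomial. A polynomial reduction would then solve 3-SAT in time $2^{N^{o(1)}}$. ∎

In the oracle model, neither the limit nor a complexity assumption is needed.

**Corollary 2.** *Integer-valued submodular functions can be minimized over the admissible ideals by a deterministic algorithm with quasi-polynomially many evaluations if and only if $\lambda_S(n)\le(\log n)^{O(1)}$.*

**Proof.** Necessity follows from Proposition 2. For sufficiency, use Algorithm A with a strongly polynomial method for submodular minimization over ring families (Schrijver 2000). ∎

**Corollary 3.** *Put each integer into $S$ independently with a fixed probability $p>0$, and supply $S$ as a table. Almost surely, the problems in Theorem 3 can be solved on all instances in time $2^{O(\log^9n)}$ times a polynomial.*

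**Proof.** There are $O(n^2)$ choices of $a$ and $b$ in (1), and each satisfies (1) with probability at most $(1-p)^\lambda$. For $\lambda=\lceil C\log n\rceil$ with $C$ large, the resulting bounds are summable over $n$. The Borel–Cantelli lemma gives $\lambda_S(n)=O(\log n)$ almost surely. ∎

Two explicit examples show that the spacing of $S$ does not decide the matter.

If $S$ consists of $0$ and the odd integers, then it contains one of any two consecutive integers. Nevertheless, $a=0$ and $b=2$ give $\lambda_S(n)\ge\lfloor n/2\rfloor$, so Theorem 1 applies.

Now let $S$ consist of all integers except the primes. If $\lambda$ primes form a progression with difference $b$, then every prime $p\le\lambda/2$ divides $b$, since otherwise $p$ would divide two terms. Chebyshev's estimate gives $\lambda_S(n)=O(\log n)$. Thus the best ideal whose size is not a prime can be found in quasi-polynomial time.

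## 5. REMARKS AND OPEN PROBLEMS

Our results do not locate the boundary of polynomial time. By Proposition 1, a polynomial algorithm requires $\lambda_S$ to be bounded, unless $\mathrm{FPT}=\mathrm W[1]$. For bounded $\lambda_S$, Theorem 3 gives only quasi-polynomial time, which is weaker than the known bounds for special sets such as $\mathbb Z$ or the multiples of a prime power. Is boundedness of $\lambda_S$ sufficient for a polynomial algorithm? The set of nonsquares, for which $\lambda_S\le3$, is a natural test case.

We have not tried to optimize the power of $\log n$. The lower bound exponential in $\lambda_S$ is proved only for submodular oracles. Does a comparable bound hold for linear weights under the exponential time hypothesis?

Finally, Lemma 3 uses that sizes are single integers. Is there a similar criterion when the elements have several colors and the vector of color counts is restricted?
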